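\documentclass{sig-alternate}
\usepackage{url}

\newcommand{\F}{{\sf F}}
\newcommand{\E}{{\sf E}}
\newcommand{\R}{{\sf R}}
\newcommand{\so}{\widetilde{O}}
\newcommand{\Rel}{\mathop{\rm Rel}\nolimits}
\newcommand{\spn}{\mathop{\rm span}\nolimits}
\newcommand{\im}{\mathop{\rm im}\nolimits}
\newcommand{\rank}{\mathop{\rm rank}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\KK}{{\mathcal K}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\begin{document}

\title{Faster Deterministic Minimal Polynomials of Sparse Matrices
Using Block Projections Without Preconditioners}
\author{Claude}
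\date{Autonomous unpublished manuscript}
\numberofauthors{1}
\maketitle

\begin{abstract}
  The efficient block projections of Eberly, Giesbrecht, Giorgi,
  Storjohann and Villard require the input matrix to be multiplied by
  random preconditioners, which change its eigenvalues. We ask what
  can be done when the matrix must be left as it is and no random
  choices are allowed. For every $n\times n$ matrix $A$ over a
  sufficiently large field and every $s\le n$, we construct
  deterministically a block of $\so(s)$ columns that can be applied to
  a vector with $\so(n)$ operations. Its Krylov space contains the
  image of $g(A)$, where $g$ divides the minimal polynomial of $A$ and
  has degree at most $8n/s$.

  Suppose that $A$ and $A^T$ can be applied to a vector with $\so(n)$
  operations, and let $\omega>2$ be an exponent for matrix
  multiplication. The construction yields the minimal polynomial of
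  $A$, over any field, with $\so(n^{3-1/(\omega-1)})$ field
  operations. The same bound holds for the characteristic polynomial
  in characteristic zero or greater than $n$. It also holds over every
  finite field when $A$ is given by its non-zero entries or by a linear
  circuit, with $\omega$ then taken over the rationals.

  All the algorithms are deterministic. Their exponent is $2.5$ with
  standard matrix arithmetic and $2.2+\epsilon$ with the fastest known.
  The best earlier deterministic exponents known to us are those for
  dense matrices, namely $3$ and $2.25+\epsilon$.
\end{abstract}

\section{Introduction}

Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite{EGGSV07}
showed that a non-singular matrix $A\in\F^{n\times n}$ over a large
field can be preconditioned so that its block Krylov space is generated
by an \emph{efficient block projection}. This is a matrix
$u\in\F^{n\times s}$ that is no more expensive to apply than a sparse
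matrix. They used it to compute the inverse, rank and nullspace of a
sparse matrix faster than matrices can be multiplied. The
preconditioner has two drawbacks. It is chosen at random, and the
authors note that they cannot ensure its properties deterministically.
It is also not a similarity transformation, so the projection carries
no guarantee for problems about the eigenvalues of $A$.

In this paper we ask whether the preconditioner and the randomness can
both be dropped. Something must take the place of the preconditioner,
since $s$ vectors cannot generate an eigenspace of dimension $s+1$. It
turns out that a scalar polynomial $g$ of degree $O(n/s)$ is enough. In
Theorem~\ref{thm:main} we compute, deterministically and over any
sufficiently large field, such a $g$ and an efficient block $u$ with
$\so(s)$ columns for which the vectors $A^ig(A)u$ span the image of
$g(A)$. The matrix $A$ is arbitrary, and is accessed only through
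\emph{black-box evaluations}, that is, products of $A$ or $A^T$ with a
vector. In contrast to \cite{EGGSV07}, the Krylov chains of $u$ may
have very unequal lengths.

The main application is to the minimal polynomial. Let $2<\omega\le3$
be such that $n\times n$ matrices can be multiplied with $O(n^\omega)$
operations, and let $\so$ hide powers of $\log n$. Over any field we
compute the minimal polynomial of $A$ deterministically with
$\so(n^{2-1/(\omega-1)})$ evaluations and $\so(n^{3-1/(\omega-1)})$
further operations. These are the Las Vegas bounds of \cite{EGGSV07}
for inversion. Since
\[
\omega-\Bigl(3-\frac1{\omega-1}\Bigr)=\frac{(\omega-2)^2}{\omega-1},
\]
the total is below $n^\omega$ when an evaluation costs $\so(n)$. Every
$\omega>9/4$ is now available over every field \cite{Ope26,ABZ26},
which gives $O(n^{2.2+\epsilon})$. We obtain the characteristic
polynomial at the same cost if the characteristic of $\F$ is zero or
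exceeds $n$. Over finite fields of smaller characteristic we reach the
same exponent, with $\omega$ taken over $\mathbb Q$, provided that $A$
is given by a linear circuit. This includes sparse matrices over the
field with two elements.

The obstacle to a deterministic algorithm is that a left projection may
miss part of a Krylov space, and certifying a left projection seems to
require a right one. We therefore build the two together. Whatever one
side misses is computed exactly, at a cost proportional to its
dimension. A constant fraction of that dimension is then removed for
good, either by improving the projection or by enlarging $g$.

There is a long history of work on these problems. Wiedemann
\cite{Wie86} finds the minimal polynomial with $O(n)$ evaluations and
$O(n^2)$ other operations. This is faster than our method, but it is a
Monte Carlo algorithm and may return a proper divisor. Randomized
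black-box algorithms for the Frobenius form and the characteristic
polynomial are given by Villard \cite{Vil00}, by Eberly \cite{Ebe00},
who also pairs left and right Krylov spaces, and by Dumas, Pernet \&
Saunders \cite{DPS09}, who also recover multiplicities separately.
Casacuberta \& Kyng \cite{CK22} improve the exponent of \cite{EGGSV07}
and keep its random preconditioner. For general sparse matrices we know
of no deterministic bounds for the two polynomials better than the
dense ones. These are $O(n^\omega)$ for the characteristic polynomial
\cite{KG85,NP21} and $\so(n^\omega)$ for the minimal polynomial
\cite{Sto01}. For linear systems with displacement structure,
randomness has recently been removed by Khichane \& Neiger
\cite{KN26}. Like them, we rely on deterministic algorithms for
polynomial matrices. Our other main ingredient is the explicit subspace
design of Guruswami \& Kopparty \cite{GK16}.


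\section{Vandermonde block generators for a module}

We fix an arbitrary $A\in\F^{n\times n}$ with minimal polynomial
$\mu_A$, and a blocking factor $1\le s\le n$. Put
\[
m=\lceil n/s\rceil,\quad \lambda=\lfloor\log_{4/3}n\rfloor+1,\quad
\nu=4(\lambda+2)n.
\]
Until the end of Section~\ref{sec:construct} we assume that a non-zero
$\gamma\in\F$ of multiplicative order at least $\nu$ is known. For
$r\le(\lambda+1)n$ and $1\le j\le4\lceil r/s\rceil$ define
\begin{equation}
  \label{eq:blocks}
  C_j^{(r)}=\bigl[\gamma^{ik}\bigr]_{0\le i<r,\ (j-1)s\le k<js}
  \in\F^{r\times s}.
\end{equation}
The nodes $\gamma^k$ in these blocks are distinct. We write
$P_j=C_j^{(n)}$, and note that the columns of $P_1,\ldots,P_m$ span
$\F^n$. By fast polynomial arithmetic, the concatenation of the blocks
\eqref{eq:blocks}, or its transpose, can be applied to a vector with
$\so(r+s)$ operations.

Let $Y$ be an $\F[x]$-module of finite dimension $D>0$ over $\F$, with
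minimal polynomial $\mu_Y$. We show that either one of the blocks
generates a large part of $Y$, or a polynomial of small degree removes
a large part of it. To define the polynomial, let $H$ be a non-singular
triangular polynomial matrix with cokernel isomorphic to $Y$ and with
monic diagonal entries $h_1,h_2,\ldots$\,. Take a coprime basis for
these entries, that is, pairwise coprime non-constant monic polynomials
$q$ such that each $h_i$ is a product of powers of them. Write
$\det H=\prod_q q^{e_q}$ and set
\begin{equation}
  \label{eq:h}
  h=\gcd\Bigl(\mu_Y,\ \prod_{e_q>s/2}q^{\lceil 2e_q/s\rceil}\Bigr).
\end{equation}
Each exponent in the product is at most $4e_q/s$, so $\deg h\le4D/s$.

\begin{theorem}
  \label{thm:select}
  Let $\pi:\F[x]^r\to Y$ be a surjective homomorphism, where
  $r\le(\lambda+1)n$. Then at least one of the following holds.
  \begin{itemize}
  \item[(a)] For some $j\le4\lceil r/s\rceil$, the images of the
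    columns of $C_j^{(r)}$ generate a submodule of dimension at least
    $D/4$.
  \item[(b)] $\dim Y/hY>D/2$.
  \end{itemize}
\end{theorem}
\begin{proof}
  For a monic irreducible $\theta$ and $i\ge0$, call
  $\theta^iY/\theta^{i+1}Y$ a \emph{layer} of $Y$. It is a vector space
  over $\E=\F[x]/(\theta)$, and we call its dimension over $\E$ its
  \emph{width}. For fixed $\theta$ the widths do not increase with $i$.
  The dimensions over $\F$ of all the layers add up to $D$. A layer is
  \emph{wide} if its width exceeds $s/2$.

  Suppose first that the wide layers have total dimension greater than
  $D/2$. Let $\theta$ have $k\ge1$ wide layers. Then $H$ has nullity
  greater than $s/2$ modulo $\theta$, so $\theta$ divides more than
  $s/2$ of the $h_i$. The unique $q$ divisible by $\theta$ therefore
  has $e_q>s/2$. If $\theta$ has multiplicity $c$ in $q$, then the
  widths of its layers add up to $ce_q$. Hence $k\le c\lceil
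  2e_q/s\rceil$. Since $\theta^k$ also divides $\mu_Y$, it divides $h$.
  Thus every wide layer of $Y$ is a layer of $Y/hY$, and (b) holds.

  Suppose now that the wide layers have total dimension at most $D/2$.
  Consider a layer $\theta^iY/\theta^{i+1}Y$ of width $t$, with
  $1\le t\le s/2$. The map $f\mapsto\theta^i\pi(f)$ makes it a quotient
  of $\E^r$. Its dual is then a $t$-dimensional space $S$ of row
  vectors, which we identify with polynomials in $\E[z]$ of degree less
  than $r$. Let $\kappa_j$ be the codimension over $\E$ of the image of
  $C_j^{(r)}$ in the layer. It equals the dimension of the space of
  polynomials in $S$ that vanish at all $s$ nodes of $C_j^{(r)}$.

  We bound the $\kappa_j$ by the folded Wronskian argument of
  \cite{GK16} (see also \cite{FG15}). Choose a basis $p_1,\ldots,p_t$
  of $S$ with distinct degrees, and let
  \[
  \Omega(z)=\det\bigl[p_b(\gamma^lz)\bigr]_{0\le l<t,\ 1\le b\le t}.
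  \]
  Its coefficient of degree $\sum_b\deg p_b$ is a non-zero multiple of
  the Vandermonde determinant of the distinct elements
  $\gamma^{\deg p_b}$. Thus $\Omega\ne0$, and $\deg\Omega\le tr$. At
  $z=\gamma^k$, for $(j-1)s\le k\le js-t$, the matrix has nullity at
  least $\kappa_j$, so $\Omega$ vanishes to order at least $\kappa_j$.
  There are at least $s/2$ such points for each $j$. Hence
  $\sum_j\kappa_j\le2tr/s$, and the average of the $\kappa_j$ is at
  most $t/2$.

  Let $Y_j$ be the quotient of $Y$ by the submodule in (a). Each layer
  of $Y_j$ is a quotient of the corresponding layer of $Y$ in which the
  image of $C_j^{(r)}$ vanishes. So every layer that is not wide loses
  at least half of its dimension on average over $j$. These layers have
  total dimension at least $D/2$. The average of $\dim Y_j$ is
  therefore at most $3D/4$, and (a) holds.
\end{proof}

In case (b) the polynomial $h$ also removes a large part of every
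module that has $Y$ as a subquotient.

\begin{corollary}
  \label{cor:raise}
  Suppose that $g$ divides $\mu_A$, that $Y$ is isomorphic to a
  subquotient of $\im g(A)$ with $x$ acting as $A$, and that (b) holds.
  Then $\deg h\ge1$, $gh$ divides $\mu_A$, and
  \[
  \rank g(A)-\rank (gh)(A)>D/2\ge (s\deg h)/8.
  \]
\end{corollary}
\begin{proof}
  By (b), $h$ is not constant. The minimal polynomial of $M=\im g(A)$
  is $\mu_A/g$, which is a multiple of $\mu_Y$ and hence of $h$. The
  difference of the ranks is $\dim M/hM$. This number cannot increase
  on passing to a quotient. It is also the dimension of the kernel of
  $h$ on $M$, so it cannot increase on passing to a submodule. It is
  therefore at least $\dim Y/hY$.
\end{proof}


\section{Factorization of the Krylov relations}

For a \emph{right block} $U\in\F^{n\times a}$ and
$f=\sum_if_ix^i\in\F[x]^a$, write
\[
U\circ f=\sum_iA^iUf_i\in\F^n.
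\]
We apply this notation column by column to polynomial matrices. The map
$f\mapsto U\circ f$ is a homomorphism of $\F[x]$-modules, where $x$
acts on $\F^n$ as $A$. Its image $\gen U$ is the Krylov space of $U$,
and its kernel $\Rel(U)$ is the module of \emph{relations} of $U$. For
a \emph{left block} we use the same notation with $A^T$ in place of
$A$. Orthogonality always refers to the standard bilinear form. A block
with $\so(s)$ columns is \emph{efficient} if it and its transpose can
be applied to a vector with $\so(n)$ operations.

A \emph{lattice} is a submodule $\Lambda\subseteq\F[x]^a$ of rank $a$,
and its \emph{degree} is $\dim_\F\F[x]^a/\Lambda$. Thus $\Rel(U)$ is a
lattice of degree $\dim\gen U$. We write $\spn G$ for the module
generated by the columns of $G$. Lattices are stored by their Popov
bases. The row degrees of such a basis add up to the degree of the
lattice, and so do its column degrees. The operations on lattices that
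we need are collected in the Appendix.

If $\deg f=\ell$, then Horner's rule gives $N\in\F[x]^n$ of degree less
than $\ell$ with
\begin{equation}
  \label{eq:horner}
  Uf=(xI-A)N+U\circ f,
\end{equation}
using $\ell$ evaluations and $\ell+1$ products by $U$. In particular,
$f$ is a relation if and only if $(xI-A)^{-1}Uf$ is a polynomial.

Once relations of a left block are known, we can decide exactly which
vectors it fails to see, however long its Krylov chains may be.

\begin{lemma}
  \label{lem:transfer}
  Let $g\in\F[x]$ be non-zero, let $v$ be a left block, and let $T$ be
  a non-singular matrix whose columns lie in $\Rel(g(A^T)v)$. Let $N$
  be the polynomial matrix with $(xI-A^T)N=g\,vT$. Then for every right
  block $U$ and every $f$,
  \[
  g(A)(U\circ f)\in\gen v^\perp\iff N^TUf\in\spn T^T.
  \]
\end{lemma}
\begin{proof}
  Let $\xi=g(A)(U\circ f)=U\circ(gf)$. By \eqref{eq:horner}, the vector
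  $g\,v^T(xI-A)^{-1}Uf$ differs by a polynomial from
  $\sum_{i\ge0}v^TA^i\xi\,x^{-i-1}$. It is therefore a polynomial
  exactly when $\xi\in\gen v^\perp$. By the definition of $N$, this
  vector equals $(T^T)^{-1}N^TUf$.
\end{proof}

The vectors $f$ satisfying these conditions form a lattice that
contains $\Rel(g(A)U)$, and so has degree at most $n$. Let $V_0$ be a
basis of it, and define the \emph{residual block}
\begin{equation}
  \label{eq:residual}
  w=U\circ(gV_0).
\end{equation}
Since $w\circ f=g(A)(U\circ V_0f)$ for all $f$, we obtain the following
factorization.

\begin{corollary}
  \label{cor:factor}
  We have $\gen w=\gen{g(A)U}\cap\gen v^\perp$. If $V_1$ is a basis of
  $\Rel(w)$, then $V_0V_1$ is a basis of $\Rel(g(A)U)$.
\end{corollary}

The first factor is cheap to compute when $U$ and $v$ are efficient.
For the second we have no projection to help us, but its cost is
governed by $\dim\gen w$, the dimension that $v$ has missed.


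\section{Black-box construction of the projections}
\label{sec:construct}

We maintain a monic polynomial $g$, a right block $u$ and a left block
$v$, with the following properties.
\begin{itemize}
\item[(I1)] $g$ divides $\mu_A$, and $s\deg g\le8(n-\rank g(A))$.
\item[(I2)] $u$ and $v$ have at most $\lambda s$ columns. We know Popov
  bases $T_u$ and $T_v$ of lattices of degree at most $n$ that are
  contained in $\Rel(g(A)u)$ and $\Rel(g(A^T)v)$, respectively.
\end{itemize}
Initially $g=1$ and both blocks are empty. The polynomial $g$ is only
ever replaced by a multiple, which does not affect (I2).

A \emph{right round} with index $j$ works on the block $U=[u,P_j]$,
which has $a$ columns with $s\le a\le(\lambda+1)s$. A \emph{left round}
is the same procedure with $(A,u,v)$ replaced by $(A^T,v,u)$. The cost
estimates below assume that $u$ and $v$ are efficient, which we verify
afterwards.

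\begin{description}
\item[1. Computation of $V_0$ and $w$.]\ \\
  Compute the matrix $N$ of Lemma~\ref{lem:transfer}, for $T=T_v$, by
  Horner's rule. The column degrees of $gT_v$ add up to at most
  $n+\lambda s\deg g=\so(n)$. Thus $N$ and $N^TU$ cost $\so(n)$
  evaluations and $\so(n^2)$ operations, and the row degrees of
  $[T_v^T,N^TU]$ add up to $\so(n)$. Corollary~\ref{cor:lattice} gives
  the Popov basis $V_0$ with $\so(ns^{\omega-1})$ operations. A second
  use of Horner's rule gives $w$ as in \eqref{eq:residual}, within the
  same bounds as the first.

\item[2. Computation of $\Lambda=\Rel(g(A)U)$.]\ \\
  Let $X=\gen w$ and $D=\dim X$. By Proposition~\ref{prop:closure} we
  find $D$ and the Popov basis $V_1$ of $\Rel(w)$ with $\so(D+s)$
  evaluations and
  \begin{equation}
    \label{eq:costD}
    \so\bigl(ns^{\omega-2}(D+s)\bigr)
  \end{equation}
  operations. Corollaries~\ref{cor:factor} and~\ref{cor:lattice} then
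  give $\Lambda$ with $\so(ns^{\omega-1})$ operations.

  In the remaining steps, to \emph{raise $g$ by $h$} means to replace
  $g$ by $gh$ and $\Lambda$ by $\{f:hf\in\Lambda\}$. This preserves the
  equality $\Lambda=\Rel(g(A)U)$.

\item[3. Choice of a block that sees $X$.]\ \\
  Skip this step if $D<s$. Otherwise let $Y$ be the dual module of $X$.
  It is isomorphic to $X$, because a matrix is similar to its
  transpose, and it is generated by the $n$ coordinate functionals. We
  apply Theorem~\ref{thm:select} with $r=n$.

  Compute $N_1$ with $(xI-A)N_1=wV_1$. This takes one dense product of
  $w$ by the $D+a$ coefficient vectors of the columns of $V_1$,
  followed by $D$ evaluations. Form $N_1^TP_k$ for all $k\le4m$ with
  $\so(nD)$ operations. By Lemma~\ref{lem:transfer}, with the sides
  exchanged and $g=1$, the submodule of $Y$ generated by the left block
  $P_k$ has dimension equal to the degree of the lattice
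  \[
  \{f:N_1^TP_kf\in\spn V_1^T\}.
  \]
  Each of these $4m$ degrees costs $\so(s^{\omega-1}(D+s))$ operations,
  so the total is within \eqref{eq:costD}.

  If some degree is at least $D/4$, \emph{request} a left round with
  one such index $k$. Otherwise compute $h$ as in \eqref{eq:h} and
  raise $g$ by $h$.

\item[4. Compression of $U$.]\ \\
  Start with an empty matrix $C$ having $a$ rows. While the module
  $Y=\F[x]^a/(\Lambda+\spn C)$ is non-zero, apply
  Theorem~\ref{thm:select} with $r=a$. If appending some $C_k^{(a)}$ to
  $C$ lowers $\dim Y$ by at least a quarter, append one such block.
  Otherwise compute $h$ for $Y$, raise $g$ by $h$, and restart Step~4
  with $C$ empty.

  After at most $\lambda$ consecutive appends we have $Y=0$, which
  means that
  \begin{equation}
    \label{eq:compress}
    \gen{g(A)UC}=\gen{g(A)U}.
  \end{equation}
  Now set $u=UC$, and let $T_u$ be the Popov basis of
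  $\{f:Cf\in\Lambda\}$. Between restarts there are $O(\log^2n)$ lattice
  operations, each costing $\so(ns^{\omega-1})$.
\end{description}

For each $j=1,\ldots,m$ and each side, we run a round with index $j$.
Whenever a round makes a request, the requested round is run next.

Every raise satisfies the hypotheses of Corollary~\ref{cor:raise}, for
$A$ or for $A^T$. Hence (I1) is preserved, and there are at most $8m$
raises in the whole computation. A raise needs a Hermite form, a
largest invariant factor, a coprime basis and one lattice preimage. By
Proposition~\ref{prop:known} and Corollary~\ref{cor:lattice} it costs
$\so(n^2+ns^{\omega-1})$ operations, including the restart that it may
cause.

To count the rounds, consider the three integers
\[
\begin{aligned}
  \rho_0&=\rank g(A),\\
  \rho_v&=\dim\bigl(\im g(A)\cap\gen v^\perp\bigr),\\
  \rho_u&=\dim\bigl(\im g(A^T)\cap\gen u^\perp\bigr).
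\end{aligned}
\]
All three start at $n$. None of them increases when $g$ is raised or
when columns are added to a block. They are unchanged by the
compression \eqref{eq:compress}, because
\begin{equation}
  \label{eq:unseen}
  \im g(A)\cap\gen v^\perp=g(A)\,\gen{g(A^T)v}^\perp,
\end{equation}
and similarly on the other side. So they never increase.

Take a right round with $D\ge s$. If Step~3 raises $g$, then $\rho_0$
drops by more than $D/2$. Otherwise it requests an index $k$ such that
the functionals in $\gen{P_k}$ have rank at least $D/4$ on $X$. By
Corollary~\ref{cor:factor}, $X$ lies in the space \eqref{eq:unseen}. So
$\rho_v$ drops by at least $D/4$ between the start of this round and
the end of the next. These time intervals are disjoint for different
right rounds. The same argument applies to left rounds and $\rho_u$.

It follows that the values of $D$ add up to at most $8n$ over the
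rounds that make a request, and to at most $2n$ over those that raise
$g$ in Step~3. There are therefore at most $8n/s$ requests and at most
$10m$ rounds. All remaining rounds have $D<s$, so
\begin{equation}
  \label{eq:sumD}
  \sum_{\text{rounds}}(D+s)=O(n).
\end{equation}

We can now check that $u$ and $v$ are efficient. We store $u$ as the
list of updates $u\leftarrow[u,P_j]C$ that produced it. To apply $u$ to
a vector, we run through this list backwards. Each $C$ is applied with
$\so(s)$ operations, and yields a coefficient vector for $P_j$ and one
for the previous $u$. After at most $10m$ updates, and thus $\so(n)$
operations, it remains to apply $[P_1,\ldots,P_{4m}]$ once to the
accumulated coefficients. The transpose is applied by performing the
transposed steps in the opposite order.

Adding up the costs and using \eqref{eq:sumD}, we find that the
construction takes $\so(mn)$ evaluations and
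$\so(mn^2+n^2s^{\omega-2})$ operations. After a right round with index
$j$ we have $\gen{g(A)P_j}\subseteq\gen{g(A)u}$, and later rounds and
raises preserve this inclusion. Since $P_1,\ldots,P_m$ span $\F^n$, we
end with $\gen{g(A)u}=\im g(A)$, and likewise on the left. The space
\eqref{eq:unseen} is then zero. By Corollary~\ref{cor:factor} every
residual block now vanishes, so Step~1 alone finds all relations.

\begin{theorem}
  \label{thm:main}
  Let $A\in\F^{n\times n}$, $1\le s\le n$ and $m=\lceil n/s\rceil$, and
  let an element of $\F$ of order at least $\nu$ be given. A
  deterministic algorithm computes a monic divisor $g$ of $\mu_A$ with
  $\deg g\le8n/s$, and efficient blocks $u$ and $v$ with $O(s\log n)$
  columns, such that
  \[
  \gen{g(A)u}=\im g(A),\qquad\gen{g(A^T)v}=\im g(A^T).
  \]
  It uses $\so(mn)$ black-box evaluations and
  $\so(mn^2+n^2s^{\omega-2})$ operations in $\F$. Afterwards, for any
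  efficient right block $U$, the Popov basis of $\Rel(g(A)U)$ can be
  computed with $\so(n)$ evaluations and $\so(n^2+ns^{\omega-1})$
  operations.
\end{theorem}

It remains to find $\gamma$. We assume, as is usual, that distinct
elements of $\F$ can be listed. If $\#\F>\nu$, take $\nu$ distinct
non-zero elements and compute the first $\nu$ powers of each. If all of
them have order less than $\nu$, they generate a finite cyclic group
with at least $\nu$ elements. From two elements of known orders, a
product of suitable powers has as its order the least common multiple.
We combine the elements in this way until the order reaches $\nu$. The
cost is $\so(n^2)$.

If $\#\F\le\nu$, we first pass to an extension with more than $\nu$ and
at most $\nu^2$ elements. A defining polynomial is found by exhaustive
search with $\so(n^2)$ operations. The extension has degree
$O(\log n)$, so all costs grow by polylogarithmic factors only. The
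minimal and characteristic polynomials are unchanged.

\begin{remark}
  The degree of $g$ is optimal up to a logarithmic factor. If $A$ is
  diagonal with $\lfloor n/(b+1)\rfloor$ distinct eigenvalues, each of
  multiplicity greater than $b$, and $u$ has $b$ columns, then $g$ must
  vanish at all of them.
\end{remark}


\section{Applications to black-box matrices over a field}
\label{sec:apps}

We now take $s=\lceil n^{1/(\omega-1)}\rceil$, which balances the two
terms in Theorem~\ref{thm:main}. Let $W=\im g(A)$, and let $V$ be the
Popov basis of $\Rel(g(A)u)$. The cokernel of $V$ is isomorphic to $W$.
Hence the minimal polynomial of $A$ on $W$ is the largest invariant
factor of $V$, and its characteristic polynomial $\chi_W$ is $\det V$,
made monic. Both cost $\so(ns^{\omega-1})$ operations by
Proposition~\ref{prop:known}. Because $g$ divides $\mu_A$, the first of
these polynomials is exactly $\mu_A/g$.

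\begin{theorem}
  \label{thm:minpoly}
  Over any field $\F$, the minimal polynomial of $A\in\F^{n\times n}$
  can be computed deterministically with $\so(n^{2-1/(\omega-1)})$
  products of $A$ or $A^T$ by a vector and $\so(n^{3-1/(\omega-1)})$
  further operations in $\F$.
\end{theorem}

\begin{table}[h]
  \begin{center}
    \begin{tabular}{|l|c|c|c|}\hline
      $\omega$ & Blocking & Evaluations & Total\\
      & factor & & cost\\\hline
      3 (standard) & 0.5 & 1.5 & 2.5\\
      2.808 (Strassen) & 0.553 & 1.447 & 2.447\\
      $2.25+\epsilon$ \cite{Ope26,ABZ26} & 0.8 & 1.2 & $2.2+\epsilon$\\\hline
    \end{tabular}
    \caption{Exponents of $n$ for the deterministic minimal polynomial
      when an evaluation costs $\so(n)$.}
    \label{tb:expon}
  \end{center}
\end{table}

If an evaluation costs $\phi$ operations, with
$n\le\phi\le n^{\omega-1}$, then the choice
$s=\lceil\phi^{1/(\omega-1)}\rceil$ gives a total cost of
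$\so(n^2\phi^{1-1/(\omega-1)})$. This is below $n^\omega$ whenever
$\phi\le n^{\omega-1-\epsilon}$, which is also the range in which
Wiedemann's randomized bound $O(n\phi)$ has exponent below $\omega$.

\subsection*{The characteristic polynomial}

We have $\chi_A=\chi_W\psi$, where $\psi$ is the characteristic
polynomial of the map $\bar A$ induced on $\F^n/W$. Its degree
$n-\deg\chi_W$ is known. Since $g(\bar A)=0$, the sequence
\[
\tr\bar A^i=\tr A^i-\tr(A|_W)^i,\qquad i\ge0,
\]
satisfies the linear recurrence given by $g$. For $i<\deg g$ we compute
$\tr A^i$ by applying $A$ repeatedly to the unit vectors, with $O(mn)$
evaluations, and we obtain $\tr(A|_W)^i$ from $\chi_W$. The recurrence
gives all terms up to $i=n$. Newton's identities then give $\psi$ with
$O(n^2)$ operations, provided that we can divide by $1,\ldots,n$.

\begin{theorem}
  \label{thm:charpoly}
  If the characteristic of $\F$ is zero or greater than $n$, then the
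  characteristic polynomial of $A\in\F^{n\times n}$ can be computed
  deterministically within the bounds of Theorem~\ref{thm:minpoly}.
\end{theorem}

\begin{remark}
  The inverse of a non-singular $A$ is a by-product, over any field.
  Let $U$ consist of at most $s$ columns of $I_n$, let $T$ be the Popov
  basis of $\Rel(g(A)U)$, and compute $N$ with $(xI-A)N=g\,UT$. Both
  $g$ and $\det T$ divide $\chi_A$, so $g(0)T(0)$ is invertible, and
  $A^{-1}U=-N(0)\bigl(g(0)T(0)\bigr)^{-1}$. Doing this for $m$ such
  blocks gives the bounds of \cite[Theorem~4.2]{EGGSV07} without random
  choices.
\end{remark}


\section{Applications to sparse matrices over finite fields}

Let $\F$ be a finite field of characteristic $p\le n$, extended if
necessary so as to contain $\gamma$. Traces in $\F$ now determine the
multiplicities of the eigenvalues only modulo $p$. The known remedy
(see \cite{BGPS05}) is to compute the traces modulo a power of $p$. Let
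$e=\lfloor\log_pn\rfloor+1$, and let $\R$ be the ring defined over
$\mathbb Z/p^e$ by a monic lift of the defining polynomial of $\F$. It
is free over $\mathbb Z/p^e$, and $\R/p\R=\F$.

We assume that $A$ is given by a \emph{linear circuit} of size
$\phi\ge n$, that is, a sequence of $\phi$ additions and
multiplications by constants that computes $\xi\mapsto A\xi$. A matrix
given by its non-zero entries is a special case. Reversing the circuit
gives one of size $O(\phi)$ for $A^T$. Lifting its constants gives one
for a matrix $\hat A$ over $\R$ that reduces to $A$.

In this section $\omega$ is the exponent of a bilinear matrix
multiplication algorithm over $\mathbb Q$, as in each row of
Table~\ref{tb:expon}. After clearing denominators, such an algorithm
multiplies integer matrices. By Kronecker substitution it therefore
multiplies matrices over both $\F$ and $\R$. We count bit operations,
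and $\so$ also hides powers of $\log\#\F$.

We cannot run the construction of Section~\ref{sec:construct} over
$\R$. Instead we replace $A$ by a matrix that has the same factor
$\psi$ and a minimal polynomial of degree $O(m)$. Every lift of such a
matrix satisfies a monic polynomial of degree $\so(m)$. The replacement
is the deadbeat feedback of control theory \cite{Kai80}.

\begin{description}
\item[1. Balancing the projections.]\ \\
  Apply Proposition~\ref{prop:closure} to the right block $g(A)u$ and
  to the left block $v$, padding each with zero columns to have at
  least $s$ columns. This gives $d=O(m)$ and dense blocks $\bar w$ and
  $\bar v$ with $\so(s)$ columns. The vectors $A^i\bar w$ for $i<d$
  span $W$, and the vectors $(A^T)^i\bar v$ for $i<d$ span $\gen v$. We
  also obtain a basis
  \[
  \bar V=\Gamma\diag(x^{\ell_c})+L
  \]
  of $\Rel(\bar w)$, where $\Gamma$ is constant and invertible,
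  $\ell_c\le d$, and column $c$ of $L$ has degree less than $\ell_c$.

\item[2. Computing the feedback.]\ \\
  Expand $L\bar V^{-1}=\sum_{k\ge0}\beta_kx^{-k-1}$. The map that sends
  $f$ to the coefficient of $x^{-1}$ in $L\bar V^{-1}f$ vanishes on
  $\Rel(\bar w)$. It therefore defines a linear map on $W$ that sends
  $A^k\bar w$ to $\beta_k$ for every $k$. Since
  $W\cap\gen v^\perp=0$, this map is the restriction of a matrix of the
  form $Z=\sum_{i<d}\Phi_i\bar v^TA^i$. Thus the block Hankel system
  \[
  \sum_{i<d}\Phi_i\,(\bar v^TA^{i+k}\bar w)=\beta_k,\qquad0\le k<d,
  \]
  is consistent. Every solution gives the same map on $W$, because the
  vectors $A^k\bar w$ for $k<d$ span $W$. We solve the system by
  Lemma~\ref{lem:hankel} and form $Z$. Then
  $Z(xI-A)^{-1}\bar w=L\bar V^{-1}$.

  Put $B=A+\bar wZ$, and let $N$ satisfy $(xI-A)N=\bar w\bar V$. Then
  $ZN=L$, so
  \[
  (xI-B)N=\bar w\,\Gamma\diag(x^{\ell_c}).
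  \]
  By \eqref{eq:horner} for $B$, this gives $B^d\bar w=0$. The Krylov
  spaces of $\bar w$ under $A$ and $B$ coincide, so $B^dW=0$. Also, $B$
  induces $\bar A$ on $\F^n/W$. Hence
  \[
  B^dg(B)=0\quad\text{and}\quad\chi_B=x^{\dim W}\psi.
  \]

\item[3. Computing the lifted traces.]\ \\
  Lift $\bar w$ and $Z$ arbitrarily to $\hat w$ and $\hat Z$, lift $g$
  to a monic $\hat g$, and put $\hat B=\hat A+\hat w\hat Z$. Since
  $\hat B^d\hat g(\hat B)$ is a multiple of $p$, the monic polynomial
  $(x^d\hat g)^e$ annihilates $\hat B$. It has degree $\so(m)$, so it
  suffices to compute the first $\so(m)$ traces $\tr\hat B^i$ and
  extend them to $i\le n$ by recurrence. With
  $T(z)=I-\sum_{i\ge0}\hat Z\hat A^i\hat w\,z^{i+1}$ we have
  $\det(I-z\hat B)=\det(I-z\hat A)\det T$, and therefore
  \[
  \sum_{i\ge1}\tr(\hat B^i)z^i
  =\sum_{i\ge1}\tr(\hat A^i)z^i-z\tr(T^{-1}T').
  \]
  The required traces of powers of $\hat A$ cost $\so(mn)$ evaluations
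  of the lifted circuit.

\item[4. Recovering $\chi_B$.]\ \\
  Let $G=\det(I-z\hat B)$ and write $\partial Q=zQ'/Q$. We know
  $\partial G=-\sum_{i\ge1}\tr(\hat B^i)z^i$ modulo $z^{n+1}$. Starting
  from $Q=1$, we construct $Q\in1+z\R[z]$ with
  $\partial Q\equiv\partial G\bmod z^k$ for $k=1,\ldots,n+1$ in turn.

  Suppose that this holds for $k$, and write $G/Q=1+\sum_ib_iz^i$. Then
  $ib_i=0$ for $i<k$, and
  $\partial G-\partial Q\equiv kb_kz^k\bmod z^{k+1}$. So we can find
  $c\in\R$ with $kc=kb_k$, and adding $cz^k$ to $Q$ gives the
  congruence for $k+1$. At the end $ib_i=0$ for all $i\le n$. As
  $n<p^e$, each such $b_i$ lies in $p\R$. Hence $Q$ reduces to
  $\det(I-zB)$ modulo $p$, and this gives $\psi$. The step takes
  $O(n^2)$ operations in $\R$.
\end{description}

Step~1 uses $\so(n)$ evaluations and $\so(n^2s^{\omega-2})$ operations.
Besides their evaluations, Steps~2 and~3 use $\so(m)$ matrix products
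in which one dimension is $n$ and the other two are $\so(s)$. They also
use a constant number of operations on matrix series of dimension
$\so(s)$ and order $\so(m)$. All of this costs $\so(n^2s^{\omega-2})$.
Together with Theorem~\ref{thm:charpoly} for $p>n$, we obtain the
following.

\begin{theorem}
  Let $\F$ be a finite field, let $A\in\F^{n\times n}$ be given by a
  linear circuit of size $\phi\ge n$, and let $\omega$ be the exponent
  of a bilinear matrix multiplication algorithm over $\mathbb Q$. Then
  the characteristic polynomial of $A$ can be computed
  deterministically with $\so(n^{2-1/(\omega-1)}\phi)$ bit operations,
  where $\so$ hides powers of $\log n$ and $\log\#\F$. For a matrix
  with $\so(n)$ non-zero entries this is $\so(n^{3-1/(\omega-1)})$.
\end{theorem}

In characteristic $0<p\le n$, we do not obtain the characteristic
polynomial when $\F$ is infinite or when $A$ is available only as an
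oracle. Nor do we obtain the full Frobenius form, since the traces do
not reveal the Jordan structure of $\bar A$.


\appendix
\section{Computing the relations of a dense block}

We first state the known results on which the cost estimates rest.
Given integers $t_i$, called a \emph{shift}, the \emph{weight} of a
polynomial vector $k$ is $\max_i(\deg k_i+t_i)$. Non-zero vectors
$b_1,b_2,\ldots$ of weights $\delta_1,\delta_2,\ldots$ are
\emph{reduced} if every combination $\sum_ik_ib_i$ has weight
$\max_i(\deg k_i+\delta_i)$.

\begin{proposition}
  \label{prop:known}
  The following can be computed deterministically over any field.
  \begin{itemize}
  \item[(i)] The determinant and Hermite form \cite{LNZ17}, the Popov
    form \cite{NV17} and the largest invariant factor \cite{ZLS15} of a
    non-singular $r\times r$ polynomial matrix whose row degrees, or
    whose column degrees, add up to at most $\Delta$. The cost is
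    $\so(r^{\omega-1}(\Delta+r))$.
  \item[(ii)] A reduced basis, for any shift, of the module of
    approximants $\{k:Gk\equiv0\bmod z^\sigma\}$, where $G$ has at most
    $r$ rows and columns \cite{GJV03,JNSV16}. The cost is
    $\so(r^\omega\sigma)$.
  \item[(iii)] A coprime basis for non-constant polynomials of total
    degree $\Delta$, with the factorization of their product over it
    \cite{BDS93,Ber05}. The bound $\so(\Delta^2)$ suffices for us.
  \end{itemize}
\end{proposition}

Let $T$, $T_0$ and $T_1$ be non-singular, and bring the matrices
\[
\begin{bmatrix}T&G\\0&I\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}I&T_1\\T_0&0\end{bmatrix}
\]
to lower triangular Hermite form by column operations. For the first,
the upper diagonal block is a basis of $\spn T+\spn G$, and the lower
one is a basis of $\{f:Gf\in\spn T\}$. For the second, the lower
diagonal block is a basis of $\spn T_0T_1$.

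\begin{corollary}
  \label{cor:lattice}
  Suppose that all these matrices have dimensions at most $r$. If the
  row degrees of $[T,G]$ add up to at most $\Delta$, then the Popov
  bases of $\spn T+\spn G$ and of $\{f:Gf\in\spn T\}$ can be computed
  with $\so(r^{\omega-1}(\Delta+r))$ operations. The same holds for
  $\spn T_0T_1$ if the column degrees of $T_0$ and $T_1$ add up to at
  most $\Delta$.
\end{corollary}

Now let $w\in\F^{n\times a}$ be a right block given by its entries,
with $1\le a=\so(n)$, and let $X=\gen w$ and $D=\dim X$. To find its
relations we must examine all $n$ rows. We take them $a$ at a time and
keep only the approximants of small weight, as Olesh \& Storjohann
\cite{OS07} do for vector rational reconstruction. The point is that
there are never many of these.

\begin{lemma}
  \label{lem:short}
  Given $d\ge1$, with $O(ad)$ evaluations and $\so(na^{\omega-1}d)$
  operations one can either certify that $D>ad$, or find relations
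  $f_1,\ldots,f_c$ of $w$ of degrees $\delta_b\le d$ with the following
  properties. Their leading coefficient vectors are independent, and
  the vectors $x^if_b$ for $0\le i\le d-\delta_b$ form a basis of the
  space of relations of degree at most $d$.
\end{lemma}
\begin{proof}
  Compute $S(z)=\sum_{i<2d}A^iw\,z^i$, and let $S_\rho$ consist of its
  first $\rho$ rows. Consider the module
  \[
  {\cal L}_\rho=\{(\varphi,y):S_\rho\varphi\equiv y\bmod z^{2d}\}
  \]
  with the weight $\max(\deg\varphi,1+\deg y)$. Let $X_k$ be the space
  of $\xi\in X$ such that the first $\rho$ entries of $A^i\xi$ vanish
  for all $i<k$. If $\deg f\le\delta$ and $\varphi=z^\delta f(1/z)$,
  then the coefficient of $z^{\delta+i}$ in $S\varphi$ is
  $A^i(w\circ f)$ for $0\le i<2d-\delta$. So for $0\le\delta\le d$ the
  elements of ${\cal L}_\rho$ of weight at most $\delta$ correspond
  bijectively to those of
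  \[
  {\cal S}_\delta=\{f:\deg f\le\delta,\ w\circ f\in X_{2d-\delta}\}.
  \]

  We maintain a reduced family in ${\cal L}_\rho$, with weights
  $\delta_1,\ldots,\delta_c\le d$, that generates all elements of
  weight at most $d$. We store only the weights and the matrix $\Psi$
  of $\varphi$-components. For $\rho=0$ we take $\Psi=I_a$, with all
  weights zero.

  Since the family is reduced, $\dim{\cal S}_\delta$ is the sum of the
  numbers $\max(0,\delta-\delta_b+1)$. Hence
  \[
  c=\dim{\cal S}_d-\dim{\cal S}_{d-1}\le a+\dim X_d/X_{d+1}.
  \]
  Multiplication by $A$ induces injections
  $X_{k+1}/X_{k+2}\to X_k/X_{k+1}$, so the last dimension is at most
  $D/(d+1)$. If ever $c>2a$, we may therefore stop and report that
  $D>ad$.

  Let $S'$ consist of the next $a$ rows of $S$, or of all remaining
  rows if there are fewer. An element of the next module of weight at
  most $d$ consists of a combination of the current family, with
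  coefficient vector $k$, and a vector $y'$ with
  $S'\Psi k\equiv y'\bmod z^{2d}$. Because the family is reduced, its
  weight is that of $(k,y')$ for the shift
  $(\delta_1,\ldots,\delta_c,1,\ldots,1)$. We compute a reduced basis
  of these pairs by Proposition~\ref{prop:known}(ii), keep the vectors
  of weight at most $d$, and multiply $\Psi$ by their $k$-components.
  The new family has the required properties. Each of the
  $\lceil n/a\rceil$ steps costs $\so(a^\omega d)$.

  When $\rho=n$, the space ${\cal S}_\delta$ consists of the relations
  of degree at most $\delta$. Put $f_b=x^{\delta_b}\varphi_b(1/x)$,
  where $\varphi_b$ is column $b$ of $\Psi$. Reversing the basis
  $z^i\varphi_b$, $0\le i\le d-\delta_b$, gives the stated basis of
  ${\cal S}_d$. The coefficients of $x^d$ in the elements of
  ${\cal S}_d$ form a space of dimension
  $\dim{\cal S}_d-\dim{\cal S}_{d-1}=c$. It is spanned by the $c$
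  vectors $\varphi_b(0)$, which are therefore independent.
\end{proof}

Write $\KK_d(w)$ for the column space of $[w,Aw,\ldots,A^{d-1}w]$. A
vector $A^dw\eta$ lies in $\KK_d(w)$ exactly when $\eta$ is in the span
of the leading coefficients of the $f_b$. By completing these to a
basis with unit vectors, we find a block $\zeta$ of $b=a-c$ columns of
$A^dw$ that forms a basis of $\KK_{d+1}(w)/\KK_d(w)$. If $b=0$, then
$\KK_d(w)=X$. In that case $f_1,\ldots,f_a$ is a basis of $\Rel(w)$,
since it reduces any relation to one of degree at most $d$.

If $b>0$, we follow the $b$ surviving chains and cut them into pieces
of length $d$. Put $t=\lceil2a/b\rceil$ and append
$\zeta,A^d\zeta,\ldots,A^{(t-1)d}\zeta$ to $w$. This adds at most $3a$
columns and gives a block $\bar w$ with the same Krylov space. The
spaces $M_k=\KK_d(w)+\KK_k(\zeta)$ satisfy $M_{k+1}=M_k+AM_k$, so the
dimensions of $M_{k+1}/M_k$ do not increase with $k$. Also
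$\KK_d(\bar w)=M_{td}$. If $D\le ad$, it follows that
\[
\dim\KK_{d+1}(\bar w)/\KK_d(\bar w)\le D/(td)\le b/2.
\]

We repeat this with $\bar w$, always using the original $a$ in the
definition of $t$, and reach $b=0$ after $O(\log n)$ repetitions. As
$D$ is not known in advance, we try $d=1,2,4,\ldots$\,. We abandon a
value of $d$, and start again from $w$, as soon as
Lemma~\ref{lem:short} reports failure or $b$ fails to halve. Finally,
$\Rel(w)$ consists of the relations of $\bar w$ whose added components
vanish, and one Hermite form computation extracts it.

\begin{proposition}
  \label{prop:closure}
  Let $w\in\F^{n\times a}$ with $1\le a=\so(n)$, and let
  $D=\dim\gen w$. The Popov basis of $\Rel(w)$ can be computed
  deterministically with $\so(D+a)$ evaluations and
  $\so(na^{\omega-2}(D+a))$ operations. The algorithm also returns
  $d\le\max(1,2D/a)$, a block $\bar w$ of $\so(a)$ columns with
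  $\KK_d(\bar w)=\gen w$, and a basis of $\Rel(\bar w)$ of degree at
  most $d$ whose columns have independent leading coefficients.
\end{proposition}

The last lemma is a standard use of approximant bases. We include it
because the block Hankel matrix may be singular.

\begin{lemma}
  \label{lem:hankel}
  A consistent system $\sum_{i<d}\Phi_i\alpha_{i+k}=\beta_k$,
  $0\le k<d$, whose blocks have dimensions at most $r$, can be solved
  deterministically with $\so(r^\omega d)$ operations.
\end{lemma}
\begin{proof}
  Let $\alpha=\sum_i\alpha_iz^i$ and $\beta=\sum_k\beta_kz^k$. Compute
  a reduced basis of the row vectors $(\varphi,y,c)$ with
  \[
  \varphi\alpha-y-z^{d-1}c\beta\equiv0\bmod z^{2d-1},
  \]
  using the shifts $0$, $1$ and $d-1$ on the three components. A vector
  of weight at most $d-1$ has constant $c$. Writing
  $\varphi=\sum_i\varphi_iz^{d-1-i}$, such vectors correspond to the
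  solutions of $\sum_i\varphi_i\alpha_{i+k}=c\beta_k$ for $0\le k<d$.
  By consistency every constant $c$ occurs. Each of these vectors is a
  combination of basis vectors of weight at most $d-1$. Setting $z=0$
  shows that the $c$-components of those basis vectors span the whole
  row space. Constant combinations of them whose $c$-components are the
  unit rows give the rows of the $\Phi_i$.
\end{proof}


\end{document}
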